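# A short proof of cubic convergence for the Harmonic-Simpson-Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jayakumar and Kalyanasundaram combined Simpson's rule with the harmonic mean to obtain a third order variant of Newton's method. This paper gives a short proof of their theorem, including the error constant and the fourth order remainder, for a four times differentiable function and a starting point near a simple root. The denominator of the method is compared with Simpson's rule on the interval joining the root to the current iterate. Apart from the quadrature error, the difference has three terms, and the mean value theorem evaluates each of them. The same argument gives local order at least three when the second derivative is only Lipschitz continuous.

**Keywords:** Newton's method, Harmonic mean, Simpson's rule, Error equation, Cubic convergence.

## I. Introduction

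Let $f$ be a real function on an open interval $I$. A simple root $\alpha$ of

$$f(x)=0 \tag{1}$$

is commonly approximated by repeating the Newton step, which sends $x$ to

$$y=x-\frac{f(x)}{f'(x)}. \tag{2}$$

For smooth $f$, the local order can be raised from two to three by replacing $f'(x)$ with a suitable average of derivatives between $x$ and $y$. Weerakoon and Fernando [1] took this average from the trapezoidal rule, and Hasanov et al. [2] took it from Simpson's rule. Frontini and Sormani [3] treated general quadrature formulas. Özban [4] used the harmonic mean, and Herceg and Herceg [5] used Stolarsky and Gini means. Jayakumar and Kalyanasundaram [6] placed a harmonic mean inside Simpson's rule. They proved third order convergence of the resulting method by expanding each part of the iteration in a Taylor series.

Two other analyses are related to ours. Grau-Sánchez et al. [7] gave compact series proofs for the arithmetic and harmonic mean methods. Graça and Lima [8] analysed Newton–Cotes iterations by differentiating the denominator repeatedly at the root. Their Lemma 3.3 is the closest precedent for our argument: in effect, it uses the exactness of the quadrature rule to match the denominator with the secant slope through the root. The methods in [7] and [8] do not include that of [6].

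In this paper, we prove the theorem of [6] by making the comparison with the secant slope in a single subtraction. The tools are classical, and the contribution is the shorter proof. Section II fixes the terminology and Section III recalls the methods. The proof is in Section IV. Section V checks the error constant on an example, and Section VI compares the proof with earlier ones.

## II. Definitions

**Definition 2.1:** A root $\alpha$ of (1) is *simple* if $f'(\alpha)\neq0$. For such a root and a sequence $\{x_n\}$, we write

$$e_n=x_n-\alpha,\qquad c_2=\frac{f''(\alpha)}{2f'(\alpha)}.$$

**Definition 2.2** (cf. [1]): A sequence $x_n\to\alpha$ has *order at least three* if $|e_{n+1}|\le K|e_n|^3$ for some constant $K$ and all $n$. The order is *exactly three* if, in addition, $e_{n+1}/e_n^3$ has a nonzero limit.

## III. Known Variants of Newton's Method

Let $x$ be the current iterate, $y$ the point (2), and $x_+$ the next iterate. Put

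$$a=f'(x),\qquad b=f'(y),\qquad m=f'\Big(\frac{x+y}{2}\Big).$$

**Simpson-Newton method (SN)** [2]: The three derivatives receive Simpson's weights, so that

$$x_+=x-\frac{6f(x)}{a+b+4m}.$$

**Harmonic-Simpson-Newton method (HSN)** [6]: Exchanging the arithmetic mean $(a+b)/2$ for the harmonic mean $2ab/(a+b)$ gives

$$x_+=x-\frac{6f(x)}{D},\qquad D=\frac{4ab}{a+b}+4m=a+b+4m-\frac{(a-b)^2}{a+b}. \tag{3}$$

This is formula (11) of [6] with numerator and denominator doubled. The second form of $D$ follows from $4ab=(a+b)^2-(a-b)^2$.

## IV. Analysis of Convergence of the HSN Method

**Theorem 4.1:** Let $f:I\to\mathbb R$ be four times differentiable, with a simple root $\alpha\in I$. For every $x_0$ close enough to $\alpha$, the iterates of (3) are well defined, converge to $\alpha$ with order at least three, and satisfy

$$e_{n+1}=\tfrac23c_2^2e_n^3+O(e_n^4). \tag{4}$$

If $c_2\ne0$ and $x_0\neq\alpha$, the order is exactly three.

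**Proof.** The method and $c_2$ are unaffected by translating the variable or multiplying $f$ by a nonzero constant. We may therefore take $\alpha=0$ and $f'(0)=1$, so that $f''(t)=2c_2+O(t)$. The root is a fixed point of (3), so let $x\ne0$ be small. The usual estimate for the Newton step is

$$y=\frac{xf'(x)-f(x)}{f'(x)}=\frac1{f'(x)}\int_0^x tf''(t)\,dt=c_2x^2+O(x^3). \tag{5}$$

In particular $|y|\le|x|$. Hence $a+b=2+O(x)$ and $D=6+O(x)$, and the step (3) is defined.

Simpson's rule is exact for quadratics, and $f'$ differs from its quadratic Taylor polynomial by $O(x^3)$ between $0$ and $x$. Therefore

$$\frac{6f(x)}{x}=\frac6x\int_0^xf'(t)\,dt=a+f'(0)+4f'(x/2)+O(x^3). \tag{6}$$

Subtracting (6) from the second form of $D$ gives

$$D-\frac{6f(x)}x=\big[b-f'(0)\big]+4\big[m-f'(x/2)\big]-\frac{[a-b]^2}{a+b}+O(x^3). \tag{7}$$

The three brackets are increments of $f'$ over steps $y$, $y/2$ and $x-y$, all within $[-|x|,|x|]$. By the mean value theorem, each bracket is its step times $2c_2+O(x)$. With (5), the right side of (7) thus equals

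$$2c_2^2x^2+4c_2^2x^2-\frac{(2c_2x)^2}{2}+O(x^3)=4c_2^2x^2+O(x^3).$$

Consequently

$$x_+=\frac xD\Big(D-\frac{6f(x)}x\Big)=\tfrac23c_2^2x^3+O(x^4). \tag{8}$$

By (8), $|x_+|\le K|x|^3\le|x|/2$ for some $K$ on a small interval $[-\delta,\delta]$. Iterates starting there remain there, tend to $0$, and satisfy (4). If $c_2\neq0$ and $\delta$ is small enough, (8) also shows that nonzero iterates stay nonzero, with $e_{n+1}/e_n^3\to\frac23c_2^2\neq0$. ∎

**Remark 4.2:** Local convergence of order at least three to a simple root holds if $f''$ is merely Lipschitz continuous near $\alpha$. Indeed, further smoothness was used only in (6). Under the weaker hypothesis $f'(t)=1+2c_2t+O(t^2)$, so (6) and (7) hold with remainder $O(x^2)$. The identity in (8) then gives $x_+=O(x^3)$, and convergence follows as before.

## V. Numerical Example

The constant in (4) can be checked independently on $f(x)=x^2-1$ with $\alpha=1$. Here $c_2=\frac12$, so the predicted constant is $\frac16$. Direct substitution in (3) gives

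$$x_+=\frac{4x(x^4+4x^2+1)}{13x^4+10x^2+1},\qquad \frac{x_+-1}{(x-1)^3}=\frac{4x^2-x+1}{13x^4+10x^2+1}.$$

The last ratio tends to $\frac4{24}=\frac16$ as $x\to1$. Table 1 lists some of its values to four decimals.

**Table 1**

| $x$ | 1.5 | 1.1 | 1.01 | 1.001 | limit |
|---|---|---|---|---|---|
| $(x_+-1)/(x-1)^3$ | 0.0952 | 0.1475 | 0.1646 | 0.1665 | 0.1667 |

## VI. Discussion

The only earlier proof of (4) known to us is the one in [6]. It passes through eleven numbered expansions, with three divisions, one product and two compositions of truncated series. Terms containing $f'''(\alpha)$ are carried throughout and cancel in the last division. Adapting the technique of [8] would require three derivatives of the iteration function, taken through the harmonic mean, to reach the error constant.

The present proof subtracts before it expands. Every product and quotient is then needed only to its leading term, and $f'''(\alpha)$ never has to be written, because Simpson's rule accounts for it in (6). No convergence theorem for another method is used.

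Equation (7) also explains the constant. Using $y$ in place of the root displaces an endpoint and the midpoint of Simpson's rule, and these displacements contribute $\frac13c_2^2$ and $\frac23c_2^2$. Their sum $c_2^2$ is the error constant of SN. The harmonic mean contributes $-\frac13c_2^2$, which cancels the endpoint term and leaves the midpoint term as the error constant of HSN.
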